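# Any Weak Model Will Do: From Better-than-Chance Embeddings to Perfect Generalization on Modular Addition

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Ni, Wang and Hu (2025) observed that the embedding of a small, partly accurate network can remove delayed generalization in a second network. Their proof treats XOR data and assumes the form of the weak embedding. We prove a transfer theorem for modular addition that assumes nothing about the weights of the weak model or how they were found.

Fix any architecture built from components such as ReLU units, attention and normalization, and suppose that it ranks the correct sum modulo $p$ better than chance by a constant. We show that a label-free clustering of its embedding must contain a Fourier feature. We initialize a bilinear target network from these clusters and train it by perturbed projected gradient descent on $O(p\log p)$ random examples. After $O(\log p)$ steps it classifies all $p^2$ pairs correctly, and its training and test accuracies stay close throughout. The weak model may have been trained on the same examples. From scratch, even with $p^{1+\zeta}$ examples, the same target has vanishing accuracy for $p^{\zeta/7}$ steps.

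## 1 Introduction

Networks trained on modular arithmetic often generalize only after a long period with no visible progress on test data. This is known as grokking (Power et al., 2022). Xu et al. (2025) found a way to avoid the wait. Their method, GrokTransfer, trains a small model to non-trivial accuracy and uses its embedding to initialize a target model. The target then generalizes promptly and surpasses the small model.

Their main experiments concern modular arithmetic, but their theorem concerns XOR clusters, and it takes the structure of the weak embedding from experiments. They leave harder tasks open. The central difficulty is that a partly accurate model has no known form. It need not be near a minimum of any loss, and its embedding may be useless on most tokens. We therefore ask:

> *Is better-than-chance performance, by itself, enough to make an embedding worth transferring?*

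For addition modulo a prime, we show that the answer is yes. We prove it for a variant of GrokTransfer in which the embedding is clustered before it is transferred and the target is bilinear.

Our contributions are the following.

- We prove that every network of fixed size that beats chance has a Fourier feature in its embedding (Theorem 3.1). No bound on norms, margins or precision is needed.
- We prove that gradient training turns this feature into an exact solution, using $O(p\log p)$ examples and $O(\log p)$ steps (Theorem 3.2). One training set works for all weak models at once.
- We prove that the target is slow without an informative embedding (Proposition 4.1). The separation from training from scratch is exponential in the number of steps.

### 1.1 Related Work

**Grokking and Fourier features.** Fourier features appear in many trained networks (Nanda et al., 2023; Zhong et al., 2023), and their universality has been studied empirically (Chughtai et al., 2023; McCracken et al., 2025). Existing proofs derive them from margin maximization (Morwani et al., 2024), invariance (Marchetti et al., 2024), or particular gradient flows on the complete table (He et al., 2026a,b; Yarotsky et al., 2026). Theorem 3.1 derives them from test performance alone, in the weaker form of a correlation. Our population loss separates over frequencies as in those gradient-flow analyses, and He et al. (2026b) also use saddle avoidance. Here the table is sparsely sampled and the initialization may depend on the sample. For comparison, permutation-equivariant kernel methods need a constant fraction of the table (Mohamadi et al., 2024).

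**Weak to strong knowledge transfer.** Burns et al. (2023) and Awano and Suzuki (2026) study students supervised by a weak teacher's outputs. Jia (2026) extends the experiments on embedding transfer. Jeong et al. (2026) find experimentally that the delay vanishes when the embedding lies in a suitable subspace computed from the group. We know of no earlier transfer guarantee for modular addition whose only hypotheses on the weak model are its size and test performance.

**Tools.** Theorem 3.1 combines Fourier counting with the cutting method behind geometric regularity lemmas (Fox et al., 2016; Chernikov and Starchenko, 2018). Repairing a partly correct character is in the spirit of self-correction (Blum et al., 1993). Our population landscape resembles that of orthogonal tensor decomposition (Ge et al., 2015), and we adapt the saddle-escape coupling of Jin et al. (2017). Refinement of a good initial estimate is known in tensor completion (Cai et al., 2019) and hypergraph clustering (Wang et al., 2023). Our starting point can be far from every solution and exactly tied between several.

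### 1.2 Notation

Expectations over tokens $a,b,c\in\mathbb Z_p$ are uniform. We treat functions $\mathbb Z_p\to\mathbb C$ as a real Hilbert space with $\langle u,v\rangle=\operatorname{Re}\mathbb E_a u(a)\overline{v(a)}$ and norm $\|\cdot\|$. Gradients and Hessians refer to this inner product. We write $\|u\|_1=\mathbb E|u|$ and $\|u\|_\infty=\max|u|$. Put

$$\chi_k(a)=e^{2\pi ika/p},\qquad \hat u(k)=\mathbb E_a u(a)\overline{\chi_k(a)},\qquad \beta(u)=\max_{k\ne0}|\hat u(k)|.$$

For a set $X$ of tokens, $\beta(X)=\beta(\mathbf 1_X)$. The letter $C$ denotes a positive constant that may change from line to line. It is absolute unless stated otherwise.

## 2 Embedding Transfer from an Arbitrary Weaker Model

### 2.1 Motivation: What a Weak Embedding Can Look Like

The embedding $\chi_1$, with scores $\operatorname{Re}[\chi_1(a)\chi_1(b)\overline{\chi_1(c)}]$, solves modular addition. Three ways of damaging the input embedding show what a general theorem must handle.

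- **Erased tokens.** Keep $\chi_1$ on a tenth of the tokens and set it to zero elsewhere. The accuracy is about $1\%$, and no network on this frozen embedding does appreciably better. The target must therefore repair the embedding.
- **Scrambled signs.** Use $e(a)\,(\chi_1(a),1)$ with independent random signs $e(a)$. A small network can undo the signs and be perfectly accurate. Yet every bounded linear image $u$ of this embedding has $\beta(u)=O(\sqrt{\log p/p})$ with high probability. By Proposition 4.1(a), our target then needs a nonlinear transfer step to avoid a long plateau.
- **Folding.** Use $\cos(2\pi a/p)+i|\sin(2\pi a/p)|$. The accuracy is at least $1/4$, but every function of this embedding has equal coefficients at $k$ and $-k$. Training must break this tie.

### 2.2 The Method

Let $E:\mathbb Z_p\to\mathbb R^d$ be the weak embedding.

1. **Cluster the weak embedding.** The weak architecture determines a family of simple regions of $\mathbb R^d$. Select regions until every region in the family agrees with a selected one on almost all tokens. Put two tokens in the same cluster if their embeddings lie in the same selected regions. Appendix A.1.1 specifies the family and the tolerance. Let $A\in\{0,1\}^{p\times K}$ be the cluster membership matrix.
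2. **Train the target model.** Draw $B\in\mathbb C^{K\times m}$ with independent entries uniform on the unit circle. Initialize the target embedding at $\sigma AB$, where $\sigma>0$ is a scale. Negate a column if this lowers the training loss. Then train all entries of the embedding.

The clustering uses only the multiset of embedding vectors, the architecture and the tolerance. It does not see the labels, the other weights, or which residue a vector represents.

## 3 Embedding Transfer on Modular Addition

### 3.1 The Setup

Let $p$ be prime. The training set consists of $n$ independent uniform pairs $(a_i,b_i)$ with labels $c_i=a_i+b_i$. A model assigns a score $s(a,b,c)$ to each candidate label $c$. It is correct on $(a,b)$ if $a+b$ is the unique maximizer. Test accuracy refers to a uniform pair.

**The weaker model.** An *architecture* is a function $g:\mathbb R^d\times\mathbb R^d\times\mathbb R^{d'}\times\mathbb R^{d''}\to\mathbb R$ that does not depend on $p$. A weak model has scores

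$$s(a,b,c)=g\big(E(a),E(b),U(c);w\big),$$

where the embedding $E$, the output table $U$ and the weights $w$ are arbitrary.

We call $g$ *tame* if it is definable in an o-minimal expansion of the real field. This includes every finite computation built from arithmetic, comparisons, roots, $\exp$, $\log$ and $\operatorname{erf}$ (Wilkie, 1996; Speissegger, 1999). Thus it includes the ReLU weak models of Xu et al., and Transformers with softmax attention, GELU and layer normalization. It excludes sine activations on an unbounded domain.

A model has **advantage $\gamma$** if, for some $J\ge1$ and independent uniform labels $c'_1,\dots,c'_J$,

$$\mathbb P\Big[s(a,b,a+b)>\max_{l\le J}s(a,b,c'_l)\Big]\ge\frac1{J+1}+\gamma. \tag{1}$$

Test accuracy $\alpha\ge10/p$ implies advantage $\alpha/4$. Indeed, for $J=\lceil4/\alpha\rceil$ the left side is at least $\alpha(1-J/p)\ge\alpha/2$. A model that prefers the true label to a random one $51\%$ of the time has advantage $0.01$, even if its accuracy is zero.

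**The target model.** The target embedding has columns $u^1,\dots,u^m:\mathbb Z_p\to\mathbb C$, and the scores are

$$f(a,b,c)=\sum_{j=1}^m\operatorname{Re}\big[u^j(a)u^j(b)\overline{u^j(c)}\big].$$

This is a two-layer network with multiplicative units and tied input and output embeddings. The loss is $\sum_j\hat L(u^j)$, where

$$\hat L(u)=-\frac13\Big(\frac1n\sum_{i=1}^n\operatorname{Re}\big[u(a_i)u(b_i)\overline{u(c_i)}\big]-\mathbb E_{a,b,c}\operatorname{Re}\big[u(a)u(b)\overline{u(c)}\big]\Big)+\frac14Q(u)^2,$$

$$Q(u)=\frac1{3n}\sum_{i=1}^n\big(|u(a_i)|^2+|u(b_i)|^2+|u(c_i)|^2\big).$$

The first term compares training triples with uniformly random triples, much as cross-entropy does at small logits. The second is a norm penalty weighted by token frequency, as used for knowledge-graph embeddings (Lacroix et al., 2018). The population counterpart of $\hat L$ is

$$L(u)=-\frac13\sum_{k\neq0}|\hat u(k)|^2\operatorname{Re}\hat u(k)+\frac14\|u\|^4.$$

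Each column follows the full-batch update

$$u_{t+1}=\operatorname{clip}\big(u_t-\eta\nabla\hat L(u_t)+\xi_t\big),\qquad \eta=1/40. \tag{2}$$

Here $\operatorname{clip}$ is the entrywise projection onto $\mathbb D=\{u:\|u\|_\infty\le2\}$. The perturbations $\xi_t$ are independent and uniform in the ball $\|\xi\|\le p^{-5}$. They serve only to break ties.

### 3.2 Theoretical Analysis of the Weaker Model

**Theorem 3.1.** *For every tame architecture there is a constant $C_g$ with the following property. For $\gamma\in(0,1)$ and any embedding $E$, the clustering with parameter $\gamma$ has at most $(2/\gamma)^{C_g}$ clusters. If some choice of $U$ and $w$ gives advantage $\gamma$, then some cluster $X$ satisfies*

$$\beta(X)\ge(\gamma/2)^{C_g}.$$

A random set has $\beta=O(\sqrt{\log p/p})$, whereas this lower bound does not depend on $p$. The proof covers the comparisons made by the network with a bounded number of product sets. A product set can tell true sums from random labels only if its sides correlate with a character.

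### 3.3 Theoretical Analysis of the Target Model

Fix a tame architecture, and let $C_0$ be a sufficiently large constant depending only on it. Given an advantage $\gamma\in(0,1)$, a tolerance $\delta\in(0,1)$ and a width $m\ge1$, we assume:

- **(A1)** The initialization scale satisfies $0<\sigma\le(\gamma\delta/(2m))^{C_0}$.
- **(A2)** The modulus satisfies $p\ge\sigma^{-22}$.
- **(A3)** The sample size satisfies $n\ge\sigma^{-66}p\log p$.

**Theorem 3.2.** *Under (A1)–(A3), both of the following hold with probability at least $1-2/p$ over the training set.*

*(i) For every weak model with the given architecture and advantage $\gamma$, with probability at least $1-\delta$ over $B$ and the perturbations, the target is correct on all $p^2$ pairs at every step $t\ge\sigma^{-22}\log p$.*

*(ii) At every step, the training and test accuracies of the target differ by at most $\delta$.*

The event on the training set does not depend on the weak model. The weak model may therefore be trained on the same data, by any algorithm. By (ii), the target never passes through a phase of pure memorization.

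For fixed $\gamma,\delta,m$, the theorem uses $O(p\log p)$ examples. This is the order needed merely for every token to appear. With a constant fraction of the table, weak accuracy $p^{-\rho}$ suffices, for some $\rho>0$ depending on the architecture.

The dynamical part of the proof is the following statement about one column.

**Proposition 3.3.** *There is an absolute constant $\sigma_0>0$ with the following property. Let $\kappa\in(0,1]$ and $0<\sigma\le\sigma_0\kappa^3$, and assume (A2) and (A3). With probability at least $1-1/p$ over the training set, the following holds for every $u_0$ satisfying*

$$\|u_0\|_\infty\le\sigma,\qquad\beta(u_0)\ge\kappa\sigma,\qquad\hat L(u_0)\le\hat L(-u_0).$$

*With probability at least $1-p^{-2}$ over the perturbations, there is $k\ne0$ such that $\|u_t-\chi_k\|_\infty\le p^{-3}$ for all $t\ge\sigma^{-22}\log p$.*

The proposition does not involve clusters. It also applies to a linear image of the raw embedding, as in the original GrokTransfer, whenever that image meets the three conditions.

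**Other abelian groups.** The proofs of Theorem 3.1 and Proposition 3.3 hold verbatim on any finite abelian group, with $p$ replaced by its order. On multiplication of nonzero residues, each column thus learns a nontrivial character, which determines the product up to its kernel. Primality is used only to make that kernel trivial. Theorem 3.1 cannot supply a faithful character in general. An embedding with $E(-a)=E(a)$ can have constant advantage on multiplication, while every function of it is orthogonal to every faithful character.

## 4 Comparison with Training from Scratch

Training *from scratch* means taking $A$ to be the $p\times p$ identity, so that tokens are initialized independently. Put $\theta=\sqrt{p\log p/n}$. For reference, $L(0)=0$ and $L(\chi_k)=-1/12$ for $k\neq0$.

**Proposition 4.1.** *Let $p\log p\le n\le p^2$.*

*(a) With probability at least $1-1/p$, every run of (2) from every $u_0\in\mathbb D$ satisfies $L(u_t)\ge-b_0^2$ for all $t\le1/(Cb_0)$, where $b_0=\beta(u_0)+\sqrt\theta$.*

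*(b) For any set $X$ of tokens, some model that sees its inputs only through membership in $X$ has advantage $\beta(X)^2-1/(2p)$.*

*(c) Fix $m\ge1$ and $\sigma,\zeta\in(0,1]$, and let $n\ge p^{1+\zeta}$. From scratch, the largest test accuracy over the first $p^{\zeta/7}$ steps tends to zero in probability as $p\to\infty$.*

Part (c) and Theorem 3.2 apply to the same target, data and hyperparameters. Changing only the initialization reduces the number of steps from at least $p^{\zeta/7}$ to $O(\log p)$.

Xu et al. hypothesized that transfer works only once the weak model has grokked. Parts (a) and (b) prove a version of this for a partition into $K$ clusters. If no model on the clusters has advantage $\gamma$, then $\beta(u_0)\le K\sigma\sqrt{\gamma+1/p}$. For fixed $K$, the plateau in the test loss then becomes arbitrarily long as $\gamma$ and $\theta$ tend to zero.

## 5 Conclusion

On addition modulo a prime, any fixed-size tame network that beats chance carries enough information in its embedding for fast and exact learning. The same training set suffices for both stages once it has order $p\log p$ examples.

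The result has limits. The weak model is general, but the target is a bilinear network with a contrastive loss. We do not analyze ReLU or Transformer targets trained with AdamW. We count the steps of the target, and not the cost of weak training or clustering. The lower bound from scratch concerns slow generalization, and we do not claim that this target memorizes first. Finally, the constants are far too large to give predictions at $p=113$.

## A Appendix

### A.1 Proofs

#### A.1.1 Proof of Theorem 3.1

In this subsection, constants may depend on the architecture. Formulas refer to an o-minimal structure in which $g$ is definable. A set *crosses* $X$ if it contains some but not all points of $X$.

**Fact A.1** (Chernikov and Starchenko, 2018, Claim 3.5 and the proof of Theorem 3.6, with §2.3.1 and Fact 2.19). *For each formula $\varphi(x;v)$ with $x\in\mathbb R^d$, there are a formula $\psi(x;\tau)$ and a constant $C$ with the following property. For every $r\ge2$ and every finitely supported random parameter $v$, the space $\mathbb R^d$ is covered by at most $r^C$ sets of the form $\psi(\cdot\,;\tau)$, each crossed by $\varphi(\cdot\,;v)$ with probability at most $1/r$.*

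A definable family and its dual have finite VC dimension. Hence, under any probability measure, a subfamily whose pairwise symmetric differences exceed $\epsilon$ has at most $(2/\epsilon)^C$ members (Haussler, 1995). Also, any $M$ members generate at most $(M+1)^C$ atoms, by the Sauer–Shelah lemma.

**The clustering.** Let $\varphi(x;y,z,z',w)$ be the formula $g(x,y,z;w)>g(x,y,z';w)$. Let $\psi$ be given by Fact A.1, and call its instances *regions*. Define a second formula

$$\varphi'(y;z,z',w,\tau):\quad\exists x\ \big[\psi(x;\tau)\wedge\varphi(x;y,z,z',w)\big].$$

Put $r=24/\gamma^2$. Let $K_0\le r^C$ bound the sizes of the covers in Fact A.1 for both $\varphi$ and $\varphi'$, and put $\epsilon=\gamma/(8K_0^3)$.

Select a maximal family of regions such that any two disagree at $E(a)$ for more than an $\epsilon$ fraction of the tokens $a$. The clusters are the preimages under $E$ of the atoms of this family. By the two VC bounds, their number $K$ is at most $(2/\gamma)^C$.

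*Proof of the Fourier bound.* We may assume that (1) holds with $J\le3/\gamma$ and with $\gamma/2$ in place of $\gamma$. Indeed, if $J>\lceil2/\gamma\rceil$, lowering $J$ to $\lceil2/\gamma\rceil$ keeps the left side at least $\gamma$ and leaves $1/(J+1)\le\gamma/2$.

**(1) Covering the comparisons by product sets.** Let

$$R=\{(a,b,c,c'):s(a,b,c)>s(a,b,c')\}.$$

Apply Fact A.1 to $\varphi$ with the random parameter $(E(b),U(c),U(c'),w)$, where $b,c,c'$ are independent and uniform. This gives regions $X_i=\psi(\cdot\,;\tau_i)$. Let $\mathcal A_i$ be the set of tokens $a$ for which $X_i$ is the first region containing $E(a)$.

For each $i$, apply Fact A.1 to $\varphi'$ with the random parameter $(U(c),U(c'),w,\tau_i)$. This gives sets $Y_{ij}$. Let $\mathcal B_{ij}$ be the set of tokens $b$ for which $j$ is the first index with $E(b)\in Y_{ij}$. Define

$$Z_{ij}=\{(c,c'):\varphi'(y;U(c),U(c'),w,\tau_i)\text{ holds for some }y\in Y_{ij}\},$$

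and let $R^+$ be the disjoint union of the sets $\mathcal A_i\times\mathcal B_{ij}\times Z_{ij}$. Then $R\subseteq R^+$.

Consider a quadruple in $(\mathcal A_i\times\mathcal B_{ij}\times Z_{ij})\setminus R$. If $\varphi'$ holds at $y=E(b)$, then $X_i$ is crossed. Otherwise $Y_{ij}$ is crossed. The first crossing has probability at most $1/r$ given $a$. The second has probability at most $1/r$ given $a$ and $b$. Thus $R^+\setminus R$ has density at most $2/r$ in $\mathbb Z_p^4$.

**(2) Finding a Fourier coefficient.** Let $h_{ij}(c)=\mathbb P_{c'}[(c,c')\in Z_{ij}]^J\in[0,1]$. Since $R\subseteq R^+$,

$$\sum_{i,j}\mathbb E_{a,b}\,\mathbf 1_{\mathcal A_i}(a)\mathbf 1_{\mathcal B_{ij}}(b)h_{ij}(a+b)\ge\frac1{J+1}+\frac\gamma2. \tag{3}$$

Now replace $a+b$ by an independent uniform label $c$. The sum becomes the probability that $(a,b,c,c'_l)\in R^+$ for all $l\le J$. With $R$ in place of $R^+$, this probability is at most $1/(J+1)$ by exchangeability. Therefore

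$$\sum_{i,j}\mathbb E\mathbf 1_{\mathcal A_i}\,\mathbb E\mathbf 1_{\mathcal B_{ij}}\,\mathbb Eh_{ij}\le\frac1{J+1}+\frac{2J}r\le\frac1{J+1}+\frac\gamma4. \tag{4}$$

The $(i,j)$ terms of (3) and (4) differ by

$$\sum_{k\ne0}\widehat{\mathbf 1_{\mathcal A_i}}(k)\,\widehat{\mathbf 1_{\mathcal B_{ij}}}(k)\,\overline{\widehat{h_{ij}}(k)}.$$

By Cauchy–Schwarz and Parseval, this has modulus at most $\beta(\mathcal A_i)$. Hence $\beta(\mathcal A_i)\ge\gamma/(4K_0^2)$ for some $i$.

**(3) Passing to a cluster.** The set $\mathcal A_i$ is the preimage of a Boolean combination of at most $K_0$ regions. By maximality, each of these agrees with a selected region outside an $\epsilon$ fraction of the tokens. So $\mathcal A_i$ agrees with a union of clusters outside a $K_0\epsilon$ fraction. This union has $\beta\ge\gamma/(8K_0^2)$. By the triangle inequality, one of its clusters has $\beta\ge\gamma/(8K_0^2K)$. ∎

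#### A.1.2 Proof of Theorem 3.2

(i) Work on the training-set event of Proposition 3.3. Theorem 3.1 gives a cluster $X$ and $k\ne0$ such that $z=\widehat{\mathbf 1_X}(k)$ has modulus at least $\kappa_0=(\gamma/2)^{C_g}$.

The $k$-th coefficient of column $j$ of $\sigma AB$ is $\sigma(B_{Xj}z+z')$, where $z'$ is independent of $B_{Xj}$. A disc of radius $\rho<1$ contains at most a $\rho/2$ fraction of the unit circle. So, with probability at least $1-\delta/2$, every column has $\beta\ge\kappa\sigma$, where $\kappa=\delta\kappa_0/m$.

The other two conditions of Proposition 3.3 hold by construction, and (A1) gives $\sigma\le\sigma_0\kappa^3$. Outside a further event of probability $mp^{-2}\le\delta/2$, each column is uniformly within $p^{-3}$ of some $\chi_{k_j}$ with $k_j\neq0$, at all the stated times.

Column $j$ then contributes $\cos(2\pi k_j(a+b-c)/p)$ to the score, up to an error of $4p^{-3}$. The cosine equals $1$ at $c=a+b$. Because $p$ is prime, it is at most $1-8p^{-2}$ at every other label. So $a+b$ is the unique maximizer.

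(ii) The set of correctly classified pairs is determined by the signs of $p^3$ polynomials of degree at most three in $2mp$ real parameters. By Warren's bound (1968), there are at most $(Cp^3)^{2mp}$ such sets. Hoeffding's inequality and a union bound show that, with probability at least $1-1/p$, all of them have empirical frequency within $C\sqrt{mp\log p/n}$ of their density. This is at most $\delta$ by (A1) and (A3). ∎

#### A.1.3 Proof of Proposition 3.3

**Additional notation.** Let $\Phi(u)=u-\eta\nabla L(u)$. For a nonempty $S\subseteq\mathbb Z_p\setminus\{0\}$, put

$$u_S=\frac1{|S|}\sum_{k\in S}\chi_k,\qquad V_S=\Big\{\sum_{k\in S}t_k\chi_k:\ t_k\in\mathbb R,\ \sum_kt_k=0\Big\}.$$

Set $\varepsilon=\sigma^{10}$, $\nu=p^{-5}$ and $T=\sigma^{-22}\log p\le p\log p$. Let $x_{t+1}$ be the argument of $\operatorname{clip}$ in (2), and let $\ell_t=\|u_{t+1}-u_t\|$. We take $\sigma_0$ small enough that any fixed positive power of $\sigma$ absorbs the absolute constants below. Lemmas A.2 and A.3 are stated and proved after this proof.

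*Proof.* Work on the event of Lemma A.2. By (A3), $\theta\le\sigma^{33}$. So the values, gradients and Hessians of $\hat L$ and $L$ differ by at most $\varepsilon$ on $\mathbb D$. By Lemma A.3(a), $\Phi(u_t)\in\mathbb D$. Since clipping is nonexpansive,

$$\|u_{t+1}-\Phi(u_t)\|\le\|x_{t+1}-\Phi(u_t)\|\le\eta\varepsilon+\nu\le\varepsilon. \tag{5}$$

The projection inequality $\langle x_{t+1}-u_{t+1},u_t-u_{t+1}\rangle\le0$ gives

$$\eta\langle\nabla\hat L(u_t),u_{t+1}-u_t\rangle\le-\ell_t^2+\nu\ell_t.$$

The Hessian of $\hat L$ has norm at most $17$ on $\mathbb D$. Therefore

$$\hat L(u_{t+1})-\hat L(u_t)\le-40\ell_t^2+40\nu\ell_t+\tfrac{17}2\ell_t^2\le-10\ell_t^2+20\nu^2. \tag{6}$$

Up to time $T$, the terms $20\nu^2$ sum to at most $\varepsilon$.

Call a time $t\le T$ *fast* if $\|\nabla L(u_t)\|\ge\sigma^9$, and *slow* otherwise. At a fast time, (5) gives $\ell_t\ge\|\nabla L(u_t)\|/80$. Since $|\hat L|\le C$ on $\mathbb D$, (6) shows that there are at most $C\sigma^{-18}$ fast times.

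**(1) The iterate leaves the origin and stays away.** Suppose $\|u_t-u_0\|\le\kappa\sigma/2$. Then $\beta(u_t)\ge\kappa\sigma/2$ and $\|u_t\|\le2\sigma$. Formula (10) below gives

$$\|\nabla L(u_t)\|\ge\frac{\kappa^2\sigma^2}{12}-8\sigma^3\ge\frac{\kappa^2\sigma^2}{24}.$$

So $t$ is fast, and $10\ell_t^2\ge\ell_t\kappa^2\sigma^2/192$.

Before any slow time, the iterate must therefore leave this ball. The steps up to its first exit have total length at least $\kappa\sigma/2$. Their terms $10\ell_t^2$ sum to at least $\kappa^3\sigma^3/384\ge\sigma^4$.

The cubic part of $\hat L$ is odd, so the sign condition gives $\hat L(u_0)\le Q(u_0)^2/4\le\sigma^4/4$. Thus, at every slow time,

$$L(u_t)\le\sigma^4/4-\sigma^4+2\varepsilon\le-\sigma^4/3.$$

Since $L(u)\ge-\|u\|^3/3$, we get $\|u_t\|^3\ge\sigma^4$.

**(2) Slow iterates are near critical points.** By Lemma A.3(c), at each slow time there is a set $S$ with

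$$1\le|S|\le\sigma^{-3},\qquad\|u_t-u_S\|\le\sigma^4. \tag{7}$$

Distinct points $u_S$ with $|S|\le\sigma^{-3}$ are at least $\sigma^3$ apart, as one sees from a frequency in only one of the two sets. A slow step has length at most $\sigma^9$. So $S$ is unique, and it is constant along consecutive slow times.

**(3) Ties are broken quickly.** Let $W=\lceil C_2\sigma^{-3}\log p\rceil$, with $C_2$ a large absolute constant. Fix $t_0\le T$ and condition on the run up to $u_{t_0}$. Suppose (7) holds at $t_0$ with $|S|\ge2$. We claim that it holds with this $S$ throughout $[t_0,t_0+W]$ with probability at most $p^{-4}$.

Let $P$ be the orthogonal projection onto $V_S$, fix a unit vector $e\in V_S$, and define

$$\Psi(y)=\|Py\|^2-\|y-Py\|^2=2\|Py\|^2-\|y\|^2.$$

Consider two continuations whose perturbations agree except that $\xi_{t_0}-\xi'_{t_0}=\Delta e$. Suppose both satisfy (7) throughout the interval. Put $y_t=u_t-u'_t$ and $d_t=x_t-x'_t$.

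*The gradient step.* For $t_0<t<t_0+W$ we have $d_{t+1}=(I-\eta H_t)y_t$, where $H_t$ is the average of $\nabla^2\hat L$ along the segment from $u'_t$ to $u_t$. With $H=\nabla^2L(u_S)$, Lemma A.3(a) gives $\|H_t-H\|\le15\sigma^4$. Lemma A.3(b) gives

$$\Psi\big((I-\eta H)y\big)\ge\Psi(y)+\frac{\eta}{3|S|}\|y\|^2.$$

Since $|\Psi(y)-\Psi(y')|\le\|y-y'\|\,\|y+y'\|$, it follows that

$$\Psi(d_{t+1})\ge\Psi(y_t)+\Big(\frac{\sigma^3}{120}-C\sigma^4\Big)\|y_t\|^2,\qquad\|d_{t+1}\|\le2\|y_t\|. \tag{8}$$

*The clipping step.* Let $t_0\le t<t_0+W$. By (7), $\|u_t\|^2\ge\sigma^3/2$. By Lemma A.3(a), a token is clipped only if $|x_{t+1}-\Phi(u_t)|>\eta\sigma^3/2$ there. By (5) and Chebyshev's inequality, the tokens clipped in either run have density at most $C\sigma^{14}$.

Outside these tokens $y_{t+1}=d_{t+1}$, and everywhere $|y_{t+1}|\le|d_{t+1}|$. Cauchy–Schwarz gives $\|y_{t+1}-d_{t+1}\|_1\le C\sigma^7\|d_{t+1}\|$. Unit vectors in $V_S$ have supremum norm at most $\sqrt{|S|}\le\sigma^{-3/2}$. Hence $\|P(y_{t+1}-d_{t+1})\|\le\sigma^5\|d_{t+1}\|$. Together with $\|y_{t+1}\|\le\|d_{t+1}\|$, this yields

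$$\Psi(y_{t+1})\ge\Psi(d_{t+1})-4\sigma^5\|d_{t+1}\|^2. \tag{9}$$

*Growth.* Since $d_{t_0+1}=\Delta e$, (9) gives $\Psi(y_{t_0+1})\ge\Delta^2/2$. At later steps, (8) and (9) give

$$\Psi(y_{t+1})\ge\Psi(y_t)+\frac{\sigma^3}{200}\|y_t\|^2\ge\Big(1+\frac{\sigma^3}{200}\Big)\Psi(y_t).$$

But $\Psi(y_{t_0+W})\le1$ by (7). For $C_2$ large, this forces $|\Delta|\le p^{-10}$.

Now fix the later perturbations. On each line parallel to $e$, the values of $\xi_{t_0}$ that keep the run in (7) form a set of diameter at most $p^{-10}$. The volumes of the balls of radius $\nu$ in dimensions $2p-1$ and $2p$ have ratio at most $\sqrt{2p}/\nu$. By Fubini's theorem, the probability of staying is at most $p^{-10}\sqrt{2p}/\nu\le p^{-4}$. This proves the claim.

By a union bound over $t_0\le T$, with probability at least $1-p^{-2}$ no such stay occurs.

**(4) Exact convergence.** There are at most $C\sigma^{-18}$ fast times, and $(C\sigma^{-18}+1)(W+2)<T/2$. So $[0,T/2]$ contains $W+1$ consecutive slow times. By steps (2) and (3), at these times (7) holds with $S=\{k\}$ for some $k\ne0$.

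The character $\chi_k$ is an exact critical point of the empirical loss. To see this, let $\omega(a)$ be $p/(3n)$ times the number of occurrences of $a$ in the training triples, so that $Q(u)=\mathbb E\,\omega|u|^2$. Because $\chi_k(a_i)\chi_k(b_i)=\chi_k(c_i)$, the training-triple term of $\hat L$ has gradient $-\omega\chi_k$ at $\chi_k$. The random-triple term has gradient zero because $\mathbb E\chi_k=0$. The penalty has gradient $Q(\chi_k)\omega\chi_k=\omega\chi_k$. These sum to zero.

On the convex set $\{u\in\mathbb D:\|u-\chi_k\|\le\sigma^4\}$, the spectrum of $\nabla^2\hat L$ lies in $[1/4,2]$, by Lemma A.3(a,b). On this set,

$$\|u_{t+1}-\chi_k\|\le(1-\eta/4)\|u_t-\chi_k\|+\nu.$$

Since $\nu\le\eta\sigma^4/4$, the iterate never leaves it. For $t\ge T$ the distance is at most $(1-\eta/4)^{T/2}+160\nu\le p^{-4}$. The bound $\|\cdot\|_\infty\le\sqrt p\,\|\cdot\|$ completes the proof. ∎

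**Lemma A.2.** *Suppose $\theta=\sqrt{p\log p/n}\le1$. With probability at least $1-1/p$, the following hold for all $u\in\mathbb D$.*

*(a) Each of $|\hat L(u)-L(u)|$, $\|\nabla\hat L(u)-\nabla L(u)\|$ and $\|\nabla^2\hat L(u)-\nabla^2L(u)\|_{\rm op}$ is at most $C\theta^{1/3}$.*

*(b) $\|\nabla\hat L(u)-\nabla L(u)\|_1\le C\theta$.*

*Proof.* Define the real-trilinear form

$$D(f,v,h)=\frac1n\sum_i\operatorname{Re}\big[f(a_i)v(b_i)\overline{h(c_i)}\big]-\mathbb E_{a,b}\operatorname{Re}\big[f(a)v(b)\overline{h(a+b)}\big].$$

Then $\hat L(u)-L(u)=-D(u,u,u)/3+(Q(u)^2-\|u\|^4)/4$. For $C$ large, each of the following three statements fails with probability at most $1/(3p)$.

*(E1) $|D(f,v,h)|\le C\theta\|f\|_\infty\|v\|_\infty\|h\|_\infty$ for all $f,v,h$.* By trilinearity, it suffices to bound $D$ on functions with values in $\{\pm1\pm i\}$. Apply Hoeffding's inequality to these $4^{3p}$ triples.

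*(E2) $\|\omega-1\|_\infty\le C\theta$.* Apply Bernstein's inequality to the count of each token in each of the three positions.

*(E3) For any two positions and all $v,h\ge0$, the sample mean of $v$ at one position times $h$ at the other is at most $\mathbb Ev\,\mathbb Eh+C\theta\|v\|\|h\|$.* Any two positions are jointly uniform on $\mathbb Z_p^2$, so consider $(a_i,b_i)$. With $e_a$ the standard basis vectors, the matrices $M_i=p\,e_{a_i}e_{b_i}^\top$ have norm $p$ and satisfy $\mathbb EM_iM_i^\top=\mathbb EM_i^\top M_i=pI$. The matrix Bernstein inequality (Tropp, 2012) gives $\|n^{-1}\sum_iM_i-\mathbb EM_1\|_{\rm op}\le C\theta$, which implies (E3).

Statements (E1) and (E2) give (b), by pairing the gradient with functions bounded by one.

For (a), let $u\in\mathbb D$ and $\|v\|,\|h\|\le1$. Write $v=v'+v''$, where $v'$ keeps the values of modulus at most $\theta^{-1/3}$. Then $\|v''\|_1\le\theta^{1/3}$. Split $h$ in the same way. By (E1) and (E3),

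$$|D(u,v',h')|\le C\theta^{1/3},\qquad|D(u,v'',h)|+|D(u,v',h'')|\le C(\theta^{1/3}+\theta).$$

So $|D(u,v,h)|\le C\theta^{1/3}$, and the same holds with the arguments in any order. The Hessian of $D(u,u,u)$, evaluated at $(v,h)$, is a sum of six such terms.

The Hessian of $Q^2/4$ is $Q(u)\operatorname{diag}(\omega)+2(\omega u)\otimes(\omega u)$. By (E2), it is within $C\theta$ of the Hessian of $\|u\|^4/4$. This proves the Hessian bound. The other two bounds follow by integrating from $0$, where $\hat L-L$ and its gradient vanish. ∎

**Lemma A.3.**

*(a) On $\mathbb D$, the Hessian $\nabla^2L$ has norm at most $16$ and is $14$-Lipschitz. Moreover $\|\Phi(u)\|_\infty\le2-\eta\|u\|^2$.*

*(b) Let $s=|S|$. Then $\nabla^2L(u_S)$ equals $-1/s$ on $V_S$. Its spectrum on $V_S^\perp$ lies in $[1/(3s),1/s]$.*

*(c) There is an absolute constant $C_1$ with the following property. If $0\ne u\in\mathbb D$ and $C_1\|\nabla L(u)\|\le\|u\|^3$, then some nonempty $S$ satisfies*

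$$|S|\le2/\|u\|^2,\qquad\|u-u_S\|\le C_1\|\nabla L(u)\|/\|u\|^3.$$

*Proof.* Write $z_k=\hat u(k)$ and $q=\|u\|^2$. Differentiation gives

$$\nabla L(u)=qu-N(u),\qquad N(u)=\sum_{k\ne0}\frac{2|z_k|^2+z_k^2}3\,\chi_k. \tag{10}$$

For $k\neq0$, the $k$-th coefficient of $N(u)$ has modulus between $|z_k|^2/3$ and $|z_k|^2$. The Hessian of $L$ is $qI+2u\otimes u-N'(u)$. The derivative $N'(u)$ is block diagonal over frequencies and vanishes at frequency zero. For $k\ne0$ and $z_k=x+iy$, its block is

$$\begin{pmatrix}2x&2y/3\\2y/3&2x/3\end{pmatrix},$$

with eigenvalues $(4x\pm2|z_k|)/3$.

(a) The map $u\mapsto N'(u)$ is linear, and $\|N'(u)\|_{\rm op}\le2\|u\|$. With $\|u\|\le2$, this gives the two Hessian bounds. Also $\|N(u)\|_\infty\le\sum_k|z_k|^2=q$. Hence $\|\Phi(u)\|_\infty\le2(1-\eta q)+\eta q$.

(b) At $u_S$ we have $q=1/s$. The eigenvalue is $-1/s$ on $V_S$ and $1/s$ along $u_S$. It is $1/(3s)$ along $i\chi_k$ for $k\in S$, and $1/s$ at all other frequencies.

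(c) Put $w_k=z_k/q$ and $F(w)=w-(2|w|^2+w^2)/3$. The $k$-th coefficient of $\nabla L(u)$ is $q^2F(w_k)$ for $k\ne0$, and $q^2w_0$ for $k=0$. In real coordinates,

$$F(x,y)=\big(x-x^2-y^2/3,\ y(1-2x/3)\big).$$

Its only zeros are $0$ and $1$. Its derivatives there are $I$ and $\operatorname{diag}(-1,1/3)$, and $|F(w)|\ge|w|^2/3-|w|$. By compactness, $\operatorname{dist}(w,\{0,1\})\le C_3|F(w)|$ for an absolute constant $C_3\ge1$.

Take $C_1=5C_3$, and put $\rho=C_3\|\nabla L(u)\|/q^{3/2}\le1/5$. Let $S$ be the set of $k\ne0$ for which $w_k$ is nearer to $1$ than to $0$. Put $s=|S|$ and $v=q\sum_{k\in S}\chi_k$. By Parseval,

$$\|u-v\|\le C_3\|\nabla L(u)\|/q=\rho\sqrt q\le2\rho.$$

Since $\|v\|=q\sqrt s$, we get $|\sqrt{qs}-1|\le\rho$. Thus $1\le s\le2/q$, and $\|v-u_S\|=|qs-1|/\sqrt s\le3\rho$. Therefore $\|u-u_S\|\le5\rho$. ∎

#### A.1.4 Proof of Proposition 4.1

(a) Work on the event of Lemma A.2. Clipping is nonexpansive at each token, $\Phi(u_t)\in\mathbb D$, and $p^{-5}\le\theta$. So Lemma A.2(b) and (10) give

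$$\|u_{t+1}-\Phi(u_t)\|_1\le C\theta,\qquad\beta(u_{t+1})\le\beta(u_t)+\beta(u_t)^2+C\theta. \tag{11}$$

While $\beta(u_t)\le2b_0$, it grows by at most $Cb_0^2$ per step. Hence $\beta(u_t)\le2b_0$ for $t\le1/(Cb_0)$. The claim follows from

$$L(u)\ge-\tfrac13\beta(u)\|u\|^2+\tfrac14\|u\|^4\ge-\beta(u)^2/9.$$

(b) Let $e=2\cdot\mathbf 1_X-1$ and $h(c)=\mathbb E_a\,e(a)e(c-a)$. Choose an injective $U:\mathbb Z_p\to\mathbb R$ with $U(c)<U(c')$ whenever $h(c)<h(c')$. Use the scores $e(a)e(b)U(c)$. For $J=1$, the left side of (1) equals

$$\frac{1-1/p}2+\frac12\mathbb E_{c,c'}\big[h(c)\operatorname{sgn}(U(c)-U(c'))\big]=\frac{1-1/p}2+\frac14\mathbb E_{c,c'}|h(c)-h(c')|.$$

For $k\ne0$ we have $\hat h(k)=\mathbb E_{c,c'}[(h(c)-h(c'))\overline{\chi_k(c)}]$. So the last expectation in the display is at least $\beta(h)=4\beta(X)^2$.

(c) Let $T=\lfloor p^{\zeta/7}\rfloor$, so that $\theta T^3\to0$. With probability tending to one, the event of Lemma A.2 holds and every column has $\beta(u_0)\le C\sqrt{\log p/p}\le C\theta$, by Hoeffding's inequality. Work on this event and fix a column.

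The proof of (a) gives $\beta(u_t)^2\le C\theta$ for $t\le T$. Substituting this in (11) gives $\beta(u_t)\le C\theta T$. Since $\|N(u)\|\le2\beta(u)$ on $\mathbb D$,

$$u_{t+1}=(1-\eta\|u_t\|^2)u_t+r_t,\qquad\|r_t\|_1\le C\theta T.$$

Put $\lambda_t=\prod_{l<t}(1-\eta\|u_l\|^2)$ and $G=\sum_{l<T}|r_l|$. Then $|u_t-\lambda_tu_0|\le\min(G,3)$ pointwise, and $\|G\|_1\le C\theta T^2$. For large $p$, this gives $\|u_t\|^2\le2\lambda_t^2+2/T$. Hence

$$\lambda_{t+1}^{-2}\le\lambda_t^{-2}(1+4\eta\|u_t\|^2)\le(1+1/T)\lambda_t^{-2}+1.$$

It follows that $\lambda_t^{-2}\le CT$ for $t\le T$, and

$$\Big\|\max_{t\le T}|u_t/\lambda_t-u_0|\Big\|_1\le C\theta T^{5/2}\to0. \tag{12}$$

Fix $\delta>0$. Draw a test pair $(a,b)$ and labels $c'_1,\dots,c'_J$ independently of training. For a label $c$, let $v(c)\in\mathbb R^m$ list the contributions of the initial columns to $f(a,b,c)$, before any sign changes.

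For fixed $J$, the tokens $a,b,a+b,c'_1,\dots,c'_J$ are distinct with probability tending to one. In that case $v(a+b),v(c'_1),\dots,v(c'_J)$ are i.i.d. Their law does not depend on $p$ and has a positive density on $(-\sigma^3,\sigma^3)^m$. As $J\to\infty$, the first vector lies in the interior of the convex hull of the others with probability tending to one. We can therefore fix $J$ and $\tau>0$ so that, with probability at least $1-\delta$, it stays in their convex hull when all $J+1$ vectors are moved by at most $\tau$. Changing the signs of columns preserves this property.

Let $v_t(c)$ be the corresponding vector for the rescaled columns $u^j_t/\lambda^j_t$. Each of the $J+3$ tokens is uniform and independent of training. By (12) and Markov's inequality, with probability tending to one, $\|v_t(c)-v_0(c)\|\le\tau$ for all $t\le T$ and all $J+1$ labels.

The score of $c$ at time $t$ is the linear function $\sum_j(\lambda^j_t)^3v_t(c)_j$. On the events above, some $c'_l\neq a+b$ therefore scores at least as high as $a+b$ at each $t\le T$. So the expected maximum test accuracy is at most $\delta+o(1)$. Since $\delta$ was arbitrary, (c) follows. ∎
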